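# The limits of Hamilton-Jacobi optimality indicators: an exponential lower bound for Wasserstein proximal generative flows on the torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative flows trained with combined Wasserstein-1 and Wasserstein-2 proximals come with two *optimality indicators*: the Hamilton-Jacobi (HJ) residual and the terminal condition error, both averaged over the flow's own trajectories. We determine what these indicators can certify. We work in continuous time on the torus of dimension $d\ge2$, with the exact discriminator and a reference density bounded above and below. For every finite dataset, we construct smooth potential flows with $\Lambda$-Lipschitz velocity that approximate *any prescribed distribution*, while both indicators are at most $e^{-c_0\Lambda}$ for large $\Lambda$. The constant $c_0$ is absolute. The exponential order is sharp: on such data the sum of the indicators cannot fall below $e^{-(d+1)\Lambda}$. For arbitrary data, we bound the optimality gap by a power of the indicators times $Ce^{\Lambda}$, and show that no subexponential factor suffices. Lipschitz velocity is the threshold for this behavior. On finite datasets, the smallest attainable indicator value is polynomial under a $C^{2,\alpha}$ bound on the potential, while its infimum is zero under a large enough $C^{1,\alpha}$ bound. The construction is a self-similar cascade that carries mass on caustics, where particles accelerate although the HJ residual vanishes exactly.

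## 1 Introduction

Adversarially trained generative models are hard to monitor, because the value of the training objective does not reveal the distance to the optimum. Gu, Katsoulakis, Rey-Bellet and Zhang [1] proposed a remedy for their $\mathcal W_1\oplus\mathcal W_2$ generative flows. The optimality conditions of these flows form a mean-field game (MFG), and Theorem 4.2 of [1] shows that it has at most one smooth solution on the torus. On this basis, Section 5.2 of [1] suggests stopping the training once the HJ equation and its terminal condition nearly hold along the simulated trajectories.

Such a stopping rule requires a quantitative form of the uniqueness theorem: approximate solutions must be approximately optimal. The difficulty is that **the flow chooses the points at which it is tested**. Over unit time, a $\Lambda$-Lipschitz velocity field can lower the density by a factor $e^{-d\Lambda}$, and errors in the depleted region are then barely seen. An exact HJ solution moves particles on straight lines and lowers the density by at most a factor $(1+\Lambda)^{-d}$. One might therefore expect a tolerance polynomial in $\Lambda$ to suffice.

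In this paper we show that this expectation is correct when $\Lambda$ bounds a Hölder norm of the Hessian of the potential, and false when $\Lambda$ bounds only the Hessian. The acceleration of a particle is the gradient of the HJ residual. Mass lying on a hypersurface where the residual vanishes can therefore be accelerated in the normal direction without being detected. We show that normal accelerations suffice to translate and shrink flat plates at will. Merging plates across $n$ dyadic scales then gathers almost all the mass into a few clusters, with Lipschitz constant $O(n)$ and HJ indicator $O(2^{-n})$. The clusters can be sent anywhere.

### 1.1 Contributions

All results concern the continuous-time, population indicators on $\mathbb T^d$, $d\ge 2$, in the setting of Section 2.1.

- We construct flows that approximate **any coupling** of the reference distribution with an output distribution, and whose HJ indicator is exponentially small in the Lipschitz constant (Theorem 4.1). The terminal indicator is exponentially small for every finite dataset. It is below any fixed tolerance for every target whose support is Lebesgue-null, such as a compact lower-dimensional manifold.

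- We prove **a posteriori bounds on the optimality gap** for arbitrary targets (Theorem 5.1). Under a Hessian bound the constant is exponential. This cannot be avoided for any finite dataset, nor when the target equals the reference distribution (Corollary 6.2).

- For finite datasets we find the **order of the smallest attainable indicator value** below, at and above Lipschitz regularity of the velocity (Theorem 6.1). The order is the same whether the flow is required to generate the data or something unrelated.

### 1.2 Related work

The on-trajectory HJ residual is used as a training penalty in the potential flow generator [2] and in OT-Flow [3]. The closest negative result is that of Hertrich, Chambolle and Delon [4]. They exhibit non-optimal couplings with straight paths and gradient velocity fields, using disconnected supports or irregular potentials. The observation that an equation tested only on the support of the flow need not imply optimality is theirs. Our flows are smooth with positive densities, approximate an arbitrary coupling, also pass the terminal test, and come with rates and converse bounds. Instability of Hamilton-Jacobi-Bellman equations with respect to unweighted $L^p$ residuals was shown in [5].

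On the positive side, [6] proves $L^1$ stability of semiconcave approximate HJ solutions, with the residual integrated against Lebesgue measure. Density-weighted residuals of a learning scheme are estimated in [7]. A posteriori bounds are known for MFGs with diffusion [8, 9] and for a numerical scheme for displacement monotone first-order MFGs [10]. To our knowledge, the dependence of an on-trajectory certificate on the regularity of the flow has not been determined before.

Our cascade borrows its dyadic structure from the mixing flows of Depauw [11] and of Alberti, Crippa and Mazzucato [12]. The constraint there is incompressibility. Here it is the HJ equation along trajectories, which we meet using the classical description of caustics by generating families [13]. Lemma 5.2 perturbs the standard Jacobian estimate of optimal transport [14, Chapter 14].

## 2 $\mathcal W_1\oplus\mathcal W_2$ generative flows and their optimality indicators

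### 2.1 Setting

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We identify functions and sets on $\mathbb T^d$ with their periodic lifts. The reference distribution $\rho_0$ has a density bounded between two positive constants. The target $\pi$ is a probability measure with support $\mathcal M$. With $\Gamma_L$ the set of $L$-Lipschitz functions, the terminal cost is

$$D(\rho)=D_f^{\Gamma_L}(\rho\|\pi)=\sup_{\phi\in\Gamma_L}\big\{\mathbb E_\rho[\phi]-\mathbb E_\pi[f^\star(\phi)]\big\}.\tag{1}$$

We assume that the convex conjugate $f^\star$ is strictly convex on its domain and that $y-f^\star(y)\to-\infty$ as $|y|\to\infty$. This covers the KL divergence and the reverse KL divergence used in [1].

We set the horizon $T$ and the kinetic weight $\lambda$ of [1] equal to one. This amounts to rescaling time and multiplying $U$, $f$, $L$ and both indicators by $T/\lambda$.

A *potential* is a smooth function $U$ on $\mathbb T^d\times[0,1]$. Its flow is $\dot X_t=-\nabla U(X_t,t)$ with $X_0\sim\rho_0$, and $\rho_t$ denotes the density of $X_t$. Its kinetic energy and optimality gap are

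$$\mathcal K(U)=\frac12\,\mathbb E\int_0^1|\dot X_t|^2dt,\qquad \operatorname{Gap}(U)=D(\rho_1)+\mathcal K(U)-\inf_\nu\Big\{D(\nu)+\frac12\mathcal W_2^2(\rho_0,\nu)\Big\}.$$

It is convenient to write $S=-U$, so that trajectories solve $\dot X=\nabla S$. The HJ residual is

$$r=r[S]=\partial_tS+\tfrac12|\nabla S|^2=-\partial_tU+\tfrac12|\nabla U|^2.$$

Let $\phi_{\rho_1}$ be the maximizer of (1) at $\rho_1$, called the discriminator. The indicators are

$$\mathcal R_{HJ}=\mathbb E\int_0^1|r(X_t,t)|\,dt,\qquad \mathcal R_T=\mathbb E\,\big|\nabla U(X_1,1)-\nabla\phi_{\rho_1}(X_1)\big|,\qquad \mathcal R=\mathcal R_{HJ}+\mathcal R_T.$$

These are the quantities of [1, Section 5.2] without time-stepping, trajectory-sampling or discriminator error. The estimator displayed there has $+\partial_tU$. We use the sign of the HJ equation of [1], so that exact solutions have zero residual.

Throughout, $0<\alpha<1$. We measure regularity by

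$$[U]_{1+\alpha}=\sup_t\,[\nabla U(\cdot,t)]_{C^\alpha},\qquad [U]_2=\sup_{x,t}\|\nabla^2U\|_{\rm op},\qquad [U]_{2+\alpha}=\sup_t\,[\nabla^2U(\cdot,t)]_{C^\alpha}.$$

Thus $[U]_2$ is the Lipschitz constant of the velocity. Derivatives of periodic functions have mean zero, so $|\nabla U|\le\sqrt d\,[U]_2$ and $[U]_2\le\sqrt d\,[U]_{2+\alpha}$. Constants $c,C>0$ may depend on the fixed objects of a statement, but never on $U$, $\Lambda$ or $n$.

### 2.2 The discriminator gradient is stable away from the data

The first lemma collects facts that are essentially contained in [15, 16].

**Lemma 2.1 (Structure of the discriminator).** *For every probability measure $\rho$, problem (1) has exactly one maximizer $\phi_\rho$ satisfying*

$$\phi_\rho(x)=\min_{y\in\mathcal M}\{\phi_\rho(y)+L|x-y|\}.\tag{2}$$

*It is the only maximizer if $\rho$ has full support. If $\rho^k\to\rho$ weakly, then $\phi_{\rho^k}\to\phi_\rho$ uniformly.*

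*Proof.* Functions in $\Gamma_L$ have oscillation at most $L\sqrt d$, so the functional in (1) is at most $L\sqrt d+\mathbb E_\pi[\phi-f^\star(\phi)]$. Comparing with a constant function, we may restrict the supremum to a compact subset of $C(\mathbb T^d)$ independent of $\rho$. There the functional is continuous in $\rho$ and, by Fatou's lemma, jointly upper semicontinuous in $(\rho,\phi)$. Hence maximizers exist, and limits of maximizers are maximizers.

By strict convexity, all maximizers agree on $\mathcal M$. Formula (2) gives the largest $L$-Lipschitz extension of these common values. It is therefore a maximizer, and the only one if $\rho$ has full support. Since (2) passes to uniform limits, continuity follows by compactness. ∎

We call a minimizer $y$ in (2) a *foot* of $x$. The cone $\phi_\rho(y)+L|\cdot-y|$ touches $\phi_\rho$ from above at $x$. So if $\phi_\rho$ is differentiable at $x\notin\mathcal M$, then

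$$\nabla\phi_\rho(x)=L\frac{x-y}{|x-y|}\quad\text{for every foot } y \text{ of } x.\tag{3}$$

**Lemma 2.2 (Local stability).** *Let $\phi_\rho$ be differentiable at $x\notin\mathcal M$, let $y$ be a foot of $x$, and put $\psi=L|\cdot-y|$. For every $\epsilon>0$ there are an open ball $B\ni x$ disjoint from $\mathcal M$ and a weakly open set $\mathcal N\ni\rho$ such that*

$$|\nabla\phi_{\rho'}-\nabla\psi|\le\epsilon\quad\text{a.e. on } B,\ \text{ for all }\rho'\in\mathcal N.$$

*If $\pi$ has finite support and $y$ is the only foot of $x$, this also holds with $\epsilon=0$.*

*Proof.* Feet of a point lie within distance $\sqrt d$ of it. By Lemma 2.1, as $(x',\rho')\to(x,\rho)$, the feet of $x'$ for $\phi_{\rho'}$ accumulate only at feet of $x$. The first claim follows from (3). In the second case $\mathcal M$ is discrete, so the foot of $x'$ is eventually $y$. ∎

## 3 Flat plates can be steered with zero Hamilton-Jacobi residual

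In this section we work in $\mathbb R^d$. A *silent motion* of a compact set $K$ is a smooth function $S$ on a relatively open subset of $\mathbb R^d\times[t_0,t_1]$ such that:

- the solutions of $\dot X=\nabla S$ starting in $K$ exist on $[t_0,t_1]$, and $r[S]=0$ along them;
- $S$ is constant in $(x,t)$ for $t$ near $t_0$, and also for $t$ near $t_1$.

The motion *realizes* the map $X_{t_0}\mapsto X_{t_1}$ on $K$. Its *action* is the final constant minus the initial one.

Silent motions can be concatenated after adding constants, and restricted to compact subsets of $K$. They are preserved by time reversal $S\mapsto-S(x,-t)$ and by the rescaling

$$S\mapsto\frac{\ell^2}{\tau}\,S\Big(\frac{x-z}{\ell},\frac{t-t'}{\tau}\Big),\tag{4}$$

which multiplies the residual by $\ell^2/\tau^2$.

The basic example is *parallel motion*. Suppose $|\nabla u|=1$ and let $\sigma(t)$ be smooth. Then

$$S=\dot\sigma\,(u-\sigma)+\frac12\int^t\dot\sigma^2\qquad\text{satisfies}\qquad \nabla S=\dot\sigma\nabla u,\quad r[S]=\ddot\sigma\,(u-\sigma).\tag{5}$$

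The quantity $u-\sigma$ is constant along trajectories. Hence the level set $\{u=\sigma(t)\}$ moves with the flow, and the residual vanishes on it. The motion is silent if $\sigma$ is constant near both end times.

A *plate* is a horizontal disk $P(z,a)=z+\{(x',0):x'\in\mathbb R^{d-1},\ |x'|\le a\}$. With $u=x_d$, formula (5) realizes any vertical translation of a plate. A small vertical oscillation realizes the identity with any prescribed nonnegative action. The key step is that plates can also be moved and shrunk within their own hyperplane.

**Lemma 3.1 (Steering a plate).** *For all $q>0$ and $b\in\mathbb R^d$, the map $x\mapsto qx+b$ is realized on any plate by a silent motion.*

*Proof.* **Step 1: bending $P(0,1)$ onto a sphere.** For $|\kappa x|<1$ let

$$u_\kappa(x)=\frac{2x_d+\kappa|x|^2}{1+|e_d+\kappa x|}.$$

This function is smooth in $(x,\kappa)$. We have $u_0=x_d$, and $u_\kappa=|x+e_d/\kappa|-1/\kappa$ for $\kappa>0$. Thus $|\nabla u_\kappa|=1$.

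Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For small $\varepsilon>0$, $|x|<4$ and $w\in\mathbb R$, put

$$F(x,t,w)=w\,u_{\varepsilon\chi(w)}(x)-\tfrac12w^2t+\tfrac16w^3.$$

For each fixed $w$, $F$ solves the HJ equation. We record this identity and its derivative in $w$:

$$F_t+\tfrac12|\nabla F|^2=0,\qquad F_{wt}+\nabla F\cdot\nabla F_w=0.\tag{6}$$

We have $F_{www}=1+O(\varepsilon)$ uniformly, and $F_{ww}=w-t$ for $|w|\ge1$. So for small $\varepsilon$ the equation $F_{ww}=0$ has a unique solution $w=\omega(x,t)$. It is smooth, and it equals $t$ when $|t|\ge1$. Define

$$S(x,t)=F(x,t,\omega(x,t)),\qquad G(x,t)=F_w(x,t,\omega(x,t)).$$

The chain rule gives $\nabla_{x,t}S=\nabla_{x,t}F+G\,\nabla_{x,t}\omega$ and $\nabla_{x,t}G=\nabla_{x,t}F_w$. By (6), it follows that $r[S]=0$ on the caustic $\{G=0\}$, and that

$$\partial_tG+\nabla S\cdot\nabla G=(\nabla\omega\cdot\nabla G)\,G.$$

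Along a trajectory this is a linear homogeneous equation for $G$. A trajectory that starts on the caustic therefore stays on it.

For $|t|\ge1$ we have

$$S=tu-t^3/3,\qquad G=u-t^2/2,$$

where $u=u_0$ if $t\le-1$ and $u=u_\varepsilon$ if $t\ge1$. This is the parallel motion (5) with $\sigma=t^2/2$.

Start from $P(2e_d,1)$ at $t=-2$; this set lies on the caustic. For $\varepsilon=0$ the trajectories are $(x',t^2/2)$. By continuous dependence on $\varepsilon$, we can fix $\varepsilon>0$ so small that they remain in $\{|x|<3\}$ for $|t|\le2$.

Extend $t^2/2$ from $[-2,2]$ to a smooth $\sigma\ge0$ on $[-3,3]$ that vanishes near $\pm3$, and continue $S$ by (5) on both sides. We obtain a silent motion. It realizes an injective map $\Theta$ from $P(0,1)$ into the sphere $\{u_\varepsilon=0\}$, whose center is $o=-e_d/\varepsilon$.

**Step 2: dilations.** Let $h(x)=o+q(x-o)$. Parallel motion with $u=|x-o|$ realizes $h$ on this sphere. By (4) and time reversal, the map $h\circ\Theta^{-1}\circ h^{-1}$ is realized on $h(\Theta(P(0,1)))$. Concatenating the three motions realizes

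$$(h\circ\Theta^{-1}\circ h^{-1})\circ h\circ\Theta=h\quad\text{on }P(0,1).$$

The difference $h(x)-qx$ is a constant vertical vector, so one more vertical translation realizes $x\mapsto qx$. By (4), any plate can be dilated about its center. It can also be dilated about any point of its hyperplane, because it is contained in a larger plate centered at that point.

**Step 3: translations.** Dilating by $2$ about $z_1$ and then by $1/2$ about $z_2$ translates by $(z_2-z_1)/2$. This yields all horizontal translations. Together with dilations and vertical translations, they generate all the stated maps. ∎

We now package these motions into two building blocks on the cube $Q=(-\frac12,\frac12)^d$.

**Lemma 3.2 (Merging and shrinking).** *There are a plate $P=P(0,a)\subset Q$ and smooth functions $S^{\rm me},S^{\rm sh}$ on $\mathbb R^d\times[0,1]$, depending only on $t$ outside a compact subset of $Q$, such that:*

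1. *$S^{\rm me}$ is a silent motion that carries $\bigcup_{\xi\in\{\pm1/4\}^d}(\xi+\frac12P)$ into $P$;*
2. *$S^{\rm sh}$ is a silent motion that carries $P$ onto $\frac12P$.*

*Proof.* Fix silent motions of $P(0,1)$ realizing $x\mapsto x/2$ and $x\mapsto x\pm e_i$. They all stay in a ball of some radius $A\ge1$ about the origin, and we take $A$ to be a power of two. By (4), a plate of radius $b$ can be halved, or shifted by $\pm be_i$, while staying within distance $Ab$ of its initial center. Put $a=1/(4A)$. Then halving $P$ takes place inside $Q$.

For the merging, choose distinct points $\xi'\in\frac12P$ with dyadic rational coordinates, one for each $\xi$. Join $\xi$ to $\xi'$ by a polygonal path in $Q$ with dyadic vertices and axis-parallel edges, avoiding all the other initial and final points. Both choices are possible because $d\ge2$.

Halve each plate $\xi+\frac12P$ repeatedly, down to a radius $b$. This takes place within distance $1/8$ of $\xi$. If $b$ is small enough, every edge length is a multiple of $b$, and the closed $(A+1)b$-neighborhood of each path lies in $Q$ and contains no other initial or final point. Move the plates along their paths one at a time, in steps of length $b$. They never meet, and they end inside $P$. Finally, use small vertical oscillations to give all the plates the same total action.

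We now have $2^d$ silent motions $S_\xi$ on a common time interval, which we rescale to $[0,1]$. Their space-time tracks are disjoint compact sets. We normalize them to start at $0$, so that they all end at the same constant. Let $c(t)$ be a smooth function equal to $0$ near $t=0$ and to this constant near $t=1$. Take cutoffs $\chi_\xi$ with disjoint supports, each equal to one near the corresponding track and compactly supported in the part of the domain of $S_\xi$ lying over $Q$. Then

$$S^{\rm me}=c(t)+\sum_\xi\chi_\xi\,(S_\xi-c(t))$$

has the required properties. The same extension, applied to the halving of $P$, gives $S^{\rm sh}$. ∎

## 4 Exponentially small indicators are compatible with any generated distribution

**Theorem 4.1 (Flows that pass the optimality test).** *There is an absolute constant $C_0$ with the following property. Suppose that $\mathcal M$ has Lebesgue measure zero. Let $\gamma$ be a probability measure on $\mathbb T^d\times\mathbb T^d$ with first marginal $\rho_0$, and let $\eta,\mathcal K_0>0$. Then there are potentials $U_n$ such that, for all large $n$:*

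1. ***The output is prescribed.*** *The law of $(X_0,X_1)$ is within $\eta$ of $\gamma$ in $\mathcal W_1$, and $\mathcal K(U_n)\ge\mathcal K_0$.*

2. ***The Lipschitz constant grows linearly.*** *For every $\alpha\in(0,1)$,*
$$[U_n]_{1+\alpha}\le C_\alpha,\qquad [U_n]_2\le C_0n,\qquad [U_n]_{2+\alpha}\le Cn2^{\alpha n}.\tag{7}$$

3. ***The indicators are small.*** *We have $\mathcal R_{HJ}(U_n)\le C2^{-n}$ and $\mathcal R_T(U_n)\le\eta$. If $\pi$ has finite support, then $\mathcal R_T(U_n)\le C2^{-n}$.*

The target $\pi$ does not depend on $n$. The proof has two ingredients. The first is a cascade that gathers the mass into finitely many clusters. The second is a choice of destinations at which the discriminator gradient can be matched.

**Lemma 4.2 (The cascade).** *Fix $k_0\ge1$, and let $Q_j$ be the dyadic cubes of side $2^{-k_0}$, with centers $z_j$. For every $n>k_0$ there are a smooth function $S_n$ on $\mathbb T^d\times[0,\frac34]$, constant near each end time, and a set $E_n$ with $\rho_0(E_n)\ge1-C2^{-n}$, such that:*

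1. *$S_n$ satisfies (7) with an absolute $C_0$, and $|r[S_n]|\le C$ everywhere;*
2. *a trajectory starting in $E_n\cap Q_j$ satisfies $|r[S_n]|\le C2^{-n}$ at all times, and ends within $C2^{-n}$ of $z_j$.*

*Proof.* It suffices to treat $d\in\{2,3\}$. In higher dimensions, split the coordinates into groups of two or three and add the corresponding functions. The residuals add and the Hessian is block diagonal, so $C_0$ does not depend on $d$.

Let $M$ bound the Hessians of the two blocks in Lemma 3.2, and put $\theta=(2e^{2M})^{-n}$. The construction has three phases. We add constants to the successive pieces so that they join smoothly.

**Concentration, on $[0,\frac14]$.** Fix a smooth $1$-periodic function $g$ whose only critical points are a nondegenerate minimum at $0$ and a nondegenerate maximum at $\frac12$. The equation $\dot y=g'(y)$ brings $[\theta,1-\theta]$ within distance $\theta$ of $\frac12$ in time $O(\log(1/\theta))$. This time is at most $C_1n$ for an absolute $C_1$. Take a smooth $\beta\ge0$ with compact support in $(0,\frac14)$ and integral one, and set

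$$S_n(x,t)=C_1n\,4^{-n}\beta(t)\sum_{i=1}^d g(2^nx_i).$$

Let $E_n$ be the set where the fractional part of every $2^nx_i$ lies in $[\theta,1-\theta]$. Its complement has $\rho_0$-measure at most $C\theta$. At time $\frac14$, each trajectory from $E_n$ is within $\sqrt d\,\theta$ of the center of its dyadic cube of side $2^{-n}$. In this phase (7) holds, and $|r|\le Cn^24^{-n}\le C2^{-n}$ everywhere.

**Merging, on $[\frac14,\frac12]$.** Put

$$\tau_k=\frac1{16}\Big(\frac1n+\frac1{k^2}\Big),\qquad\text{so that}\qquad\sum_{k=k_0}^{n-1}\tau_k<\frac14.$$

For $k=n-1,\dots,k_0$ in turn, run $S^{\rm me}$ in every dyadic cube of side $2^{-k}$, rescaled by (4) with $\ell=2^{-k}$ and $\tau=\tau_k$. Near the faces, all copies equal the same function of time, so they fit together smoothly. Keep $S_n$ constant for the remaining time.

Attach to a cube with center $z$ and side $\ell$ the plate $z+\ell P$. Stage $k$ carries the plates of the $2^d$ children of a cube into the plate of that cube, with zero residual along the way.

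**Shrinking, on $[\frac12,\frac34]$.** For $k=k_0,\dots,n-1$ in turn, run $S^{\rm sh}$ in the cubes $z_j+2^{-k}Q$, again with $\ell=2^{-k}$ and $\tau=\tau_k$. Outside these cubes use the common function of time. Keep $S_n$ constant for the remaining time.

**Estimates.** In a merging or shrinking stage with parameters $\ell,\tau$, formula (4) gives

$$|\nabla S_n|\le\frac{C\ell}{\tau},\qquad \|\nabla^2S_n\|\le\frac M\tau,\qquad \|\nabla^3S_n\|\le\frac{C}{\ell\tau},\qquad |r|+|\nabla r|\le\frac{C\ell}{\tau^2}.$$

Since $1/\tau_k\le16\min(n,k^2)$, we get $[S_n]_2\le16Mn$ and $|r|+|\nabla r|\le Ck^42^{-k}\le C$. By interpolation, $[S_n]_{1+\alpha}\le Ck^22^{-(1-\alpha)k}\le C_\alpha$ and $[S_n]_{2+\alpha}\le Cn2^{\alpha n}$. This proves the first claim.

Consider the trajectory that sits, at time $\frac14$, at the center of a dyadic subcube of $Q_j$ of side $2^{-n}$. It starts on the plate of that subcube. It therefore has zero residual on $[\frac14,\frac34]$ and ends in $z_j+2^{-n}P$.

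There are fewer than $2n$ stages. By Grönwall's inequality, each stage multiplies distances between trajectories by at most $e^M$. Hence every trajectory from $E_n$ stays within $\sqrt d\,\theta e^{2Mn}=\sqrt d\,2^{-n}$ of the corresponding central trajectory. Since $|\nabla r|\le C$, the second claim follows. ∎

A *step coupling* is a measure $\sum_j\rho_0|_{Q_j}\otimes\delta_{y_j}$, where the $Q_j$ are the dyadic cubes of some generation $k_0\ge 1$ and the points $y_j$ are distinct.

Suppose that a coupling has first marginal $\rho_0$ and a finitely supported second marginal. Then it is a weak limit of step couplings whose points $y_j$ all lie arbitrarily close to its atoms. To see this, take a fine dyadic partition and split each cube into much smaller ones. Assign these to the atoms in approximately the right proportions, and perturb the destinations to make them distinct. In particular, step couplings are dense among all couplings with first marginal $\rho_0$.

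**Lemma 4.3 (Choice of destinations).** *Under the assumptions of Theorem 4.1, there are a step coupling within $\eta/2$ of $\gamma$, with second marginal $\mu=\sum_j\rho_0(Q_j)\delta_{y_j}$, a weakly open set $\mathcal N\ni\mu$, open balls $B_j\ni y_j$, smooth functions $\psi_j$ on $B_j$, and numbers $\epsilon_j\ge0$ such that*

$$|\nabla\phi_\rho-\nabla\psi_j|\le\epsilon_j\ \text{ a.e. on }B_j\text{ for all }\rho\in\mathcal N,\qquad\sum_j\rho_0(Q_j)\,\epsilon_j\le\frac\eta2.$$

*If $\pi$ has finite support, all $\epsilon_j$ can be taken to be zero.*

*Proof.* After an arbitrarily small perturbation of $\gamma$, its second marginal $\nu$ has a density.

Put $\epsilon=\eta/(2+2L)$. Choose a compact set of $\nu$-measure greater than $1-\epsilon$ that avoids $\mathcal M$ and consists of differentiability points of $\phi_\nu$. Cover it by finitely many balls from Lemma 2.2, and let $\mathcal N$ be the intersection of the corresponding neighborhoods of $\nu$. If the step coupling is close enough to $\gamma$, then $\mu\in\mathcal N$, and $\mu$ gives mass greater than $1-\epsilon$ to the union of the balls.

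If $y_j$ lies in one of these balls, take that ball, its function $\psi$, and $\epsilon_j=\epsilon$. Otherwise take any ball around $y_j$, with $\psi_j=0$ and $\epsilon_j=L$. The weighted sum is at most $\epsilon+L\epsilon=\eta/2$.

Now let $\pi$ have finite support $\{p_1,\dots,p_m\}$. By (3), a differentiability point of $\phi_\nu$ outside $\mathcal M$ that has two feet lies on a line through two points of the lift of $\mathcal M$. Since $d\ge2$, almost every point has a single foot. Let $V_i$ be the set of differentiability points outside $\mathcal M$ with a single foot, that foot being a lift of $p_i$.

Partition each $V_i$ into finitely many Borel pieces of small diameter, and move the mass of each piece to one of its points. This gives a coupling close to $\gamma$. Its second marginal $\nu'$ is finitely supported in $\bigcup_iV_i$, with $\nu'(V_i)=\nu(V_i)$.

We claim that $\phi_{\nu'}=\phi_\nu$. For any $\rho$, the vector $(\phi_\rho(p_i))_i$ is the unique maximizer of the concave function

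$$a\mapsto\int\min_i\{a_i+L\operatorname{dist}(x,p_i)\}\,d\rho(x)-\sum_i\pi(\{p_i\})f^\star(a_i)$$

over the convex set $\{a:|a_i-a_{i'}|\le L\operatorname{dist}(p_i,p_{i'})\text{ for all }i,i'\}$. At $a=(\phi_\nu(p_i))_i$, the integral has gradient $(\nu(V_i))_i$ both for $\rho=\nu$ and for $\rho=\nu'$. The two concave objectives thus have the same directional derivatives at this point. It maximizes the first, so it maximizes the second, which proves the claim.

Apply Lemma 2.2 with $\rho=\nu'$ and $\epsilon=0$ at each atom of $\nu'$. Then choose a step coupling close to $\gamma$ with every $y_j$ in one of the resulting balls, and with $\mu$ in all the resulting neighborhoods. ∎

We now prove Theorem 4.1.

*Proof.* Take the step coupling of Lemma 4.3. On $[0,\frac34]$, use the function $S_n$ of Lemma 4.2 with the same $k_0$.

Since $d\ge2$, the space of tuples of distinct points of $\mathbb T^d$ is connected. So there are smooth curves $x_j:[\frac34,1]\to\mathbb T^d$, pairwise distinct at each time, with

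$$x_j(t)=z_j\ \text{ for }t\text{ near }\tfrac34,\qquad x_j(1)=y_j,\qquad\dot x_j(1)=-\nabla\psi_j(y_j).$$

By adding a small fast loop, we arrange that $\frac12\sum_j\rho_0(Q_j)\int|\dot x_j|^2dt>\mathcal K_0$.

Let $\chi(t)$ be smooth, equal to $0$ near $\frac34$ and to $1$ near $1$. For small $\xi=x-x_j(t)$, define

$$S(x,t)=\frac12\int_{3/4}^t|\dot x_j|^2+\dot x_j(t)\cdot\xi-\chi(t)\big[\psi_j(y_j+\xi)-\psi_j(y_j)-\nabla\psi_j(y_j)\cdot\xi\big].$$

At $\xi=0$ we have $\nabla S=\dot x_j$ and $\partial_tS=-\frac12|\dot x_j|^2$. So $x_j$ is a trajectory, and the residual vanishes along it. Moreover, $\nabla S(\cdot,1)=-\nabla\psi_j$ near $y_j$.

Using cutoffs, extend $S$ to a smooth function on $\mathbb T^d\times[\frac34,1]$ that vanishes for $t$ near $\frac34$. This function does not depend on $n$. Append it to $S_n$, adding a constant, and set $U_n=-S_n$. Then (7) holds for large $n$, and $|r|\le C$ everywhere.

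By Lemma 4.2 and Grönwall's inequality, trajectories from $E_n\cap Q_j$ stay within $C2^{-n}$ of $x_j$ on $[\frac34,1]$. Hence the law of $(X_0,X_1)$ converges to the step coupling, and $\liminf_n\mathcal K(U_n)>\mathcal K_0$. These trajectories also satisfy $|r|\le C2^{-n}$ throughout $[0,1]$. The remaining trajectories have probability at most $C2^{-n}$ and bounded residual. Therefore $\mathcal R_{HJ}\le C2^{-n}$.

For large $n$ we have $\rho_1\in\mathcal N$, and trajectories from $E_n\cap Q_j$ end in the part of $B_j$ where $\nabla U_n(\cdot,1)=\nabla\psi_j$. Since $\rho_1$ has a density and both gradients are uniformly bounded,

$$\mathcal R_T\le\sum_j\rho_0(Q_j)\,\epsilon_j+C2^{-n}.$$

Both bounds on $\mathcal R_T$ now follow from Lemma 4.3. ∎

**Remark 4.4.** The residual is bounded uniformly in $n$. Hence $\mathbb E\int_0^1|r(X_t,t)|^pdt\le C_p2^{-n}$ for every finite $p\ge1$. In particular, the squared residual used in [2] is exponentially small as well.

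## 5 Sufficiently small indicators certify optimality

The next theorem holds for every target $\pi$. It does not assume that the MFG has a smooth solution.

**Theorem 5.1 (A posteriori bounds).** *Let $U$ be a potential and let $\Lambda\ge1$.*

1. ***A Hessian bound gives an exponential constant.*** *If $[U]_2\le\Lambda$, then $\operatorname{Gap}(U)\le Ce^{\Lambda}\,\mathcal R^{1/(d+1)}$.*
2. ***A Hölder bound on the Hessian gives a polynomial constant.*** *If $[U]_{2+\alpha}\le\Lambda$, then $\operatorname{Gap}(U)\le C\Lambda^{6/\alpha}\,\mathcal R^{1/(d+1)}$.*

The two cases differ only in how small the density can become. Write $\underline\rho=\inf_t\operatorname{ess\,inf}_x\rho_t(x)$. For $0<\delta\le1$, a superscript $\delta$ denotes convolution in space with a standard mollifier $\zeta_\delta$ supported in the ball of radius $\delta$.

**Lemma 5.2 (Lower bounds on the density).** *Let $[U]_2\le\Lambda$ with $\Lambda\ge1$. Then $\underline\rho\ge ce^{-d\Lambda}$. Moreover, with $N=d+2(d+2)/\alpha$, there is $c_1>0$ such that*

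$$[U]_{2+\alpha}\le\Lambda\ \text{ and }\ \mathcal R_{HJ}<c_1\Lambda^{-N}\quad\Longrightarrow\quad\underline\rho\ge c_1\Lambda^{-d}.$$

*Proof.* The first bound follows from

$$\rho_t(X_t)=\rho_0(X_0)\exp\Big(-\int_0^t\Delta S(X_s,s)\,ds\Big).\tag{8}$$

For the second, take $\delta=\Lambda^{-2/\alpha}$. Fix $(x,t)$ and write $p=\nabla S(x,t)$ and $H=\nabla^2S(x,t)$. For $|y-x|\le\delta$,

$$\begin{aligned}\tfrac12|\nabla S(y)|^2&=p\cdot\nabla S(y)-\tfrac12|p|^2+\tfrac12|\nabla S(y)-p|^2\\&=p\cdot\nabla S(y)-\tfrac12|p|^2+\tfrac12|H(y-x)|^2+O(\Lambda^2\delta^{2+\alpha}).\end{aligned}$$

Integrate against $\Delta\zeta_\delta(x-y)$, whose $L^1$ norm is $C\delta^{-2}$. Since $\Lambda^2\delta^\alpha=1$, we obtain

$$\Delta\big(\tfrac12|\nabla S|^2\big)^\delta=\nabla S\cdot\nabla\Delta S^\delta+\operatorname{tr}H^2+O(1).$$

Along any trajectory, $q(t)=\Delta S^\delta(X_t,t)$ therefore satisfies

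$$\dot q=-\operatorname{tr}H^2+\Delta r^\delta+O(1).$$

We have $|q-\operatorname{tr}H|\le d\Lambda\delta^\alpha=d/\Lambda$, and both $|q|$ and $|\operatorname{tr}H|$ are at most $d\Lambda$. Hence $\operatorname{tr}H^2\ge(\operatorname{tr}H)^2/d\ge q^2/d-2d$, and

$$\dot q\le-\frac{q^2}d+b(t),\qquad b(t)=C+C\delta^{-d-2}\|r(\cdot,t)\|_{L^1(\mathbb T^d)}.$$

Let $I(t)=\int_0^t\|r(\cdot,s)\|_{L^1}ds$, and let $t_*$ be the largest time in $[0,1]$ with $I(t_*)\le\delta^{d+2}$. On $[0,t_*]$ we have $\int_0^tb\le C$. The function $z=q-\int_0^tb$ satisfies $z\le q$, so $\dot z\le-z_+^2/d$. Also $z(0)\le d\Lambda$. By comparison, $z(t)\le d\Lambda/(1+\Lambda t)$. It follows that

$$\int_0^t\Delta S(X_s,s)\,ds\le d\log(1+\Lambda)+C\qquad\text{for }t\le t_*.$$

By (8), $\rho_t\ge c_1\Lambda^{-d}$ on $[0,t_*]$ for some constant $c_1>0$. With this choice of $c_1$, the assumption on $\mathcal R_{HJ}$ gives

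$$I(t_*)\le c_1^{-1}\Lambda^d\,\mathcal R_{HJ}<\Lambda^{d-N}=\delta^{d+2}.$$

Since $I$ is continuous, $t_*=1$. ∎

We now prove Theorem 5.1.

*Proof.* Assume $[U]_2\le\Lambda$. Write $\phi=\phi_{\rho_1}$ and $U_t=U(\cdot,t)$. With respect to Lebesgue measure,

$$\|r\|_{L^1(\mathbb T^d\times[0,1])}+\|\nabla U_1-\nabla\phi\|_{L^1(\mathbb T^d)}\le\mathcal R/\underline\rho.$$

Fix $\delta\in(0,1]$, and put $e_\delta=\Lambda\delta+\delta^{-d}\mathcal R/\underline\rho$. Mollification changes $U$ and $\phi$ by at most $C\Lambda\delta$, and it maps $L^1$ to $L^\infty$ with norm at most $C\delta^{-d}$. So $\phi-U_1$ has oscillation at most $Ce_\delta$. For any probability measure $\nu$, using $\phi$ as a test function in (1) gives

$$D(\nu)\ge D(\rho_1)+\mathbb E_\nu[U_1]-\mathbb E_{\rho_1}[U_1]-Ce_\delta.\tag{9}$$

By Jensen's inequality, $-\partial_tU^\delta+\frac12|\nabla U^\delta|^2\le r^\delta$. Along a straight line this implies

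$$\frac d{dt}U^\delta(x+tw,t)\ge-\|r^\delta(\cdot,t)\|_\infty-\frac12|w|^2.$$

Integrate in time, and then over an optimal coupling of $\rho_0$ and $\nu$. This gives

$$\mathbb E_\nu[U_1]+\tfrac12\mathcal W_2^2(\rho_0,\nu)\ge\mathbb E_{\rho_0}[U_0]-Ce_\delta.\tag{10}$$

Along the flow, $\frac d{dt}U(X_t,t)=-r-\frac12|\nabla U|^2$. Therefore

$$\mathbb E_{\rho_0}[U_0]-\mathbb E_{\rho_1}[U_1]\ge\mathcal K(U)-\mathcal R_{HJ}.\tag{11}$$

Since $\underline\rho\le1$, we have $\mathcal R_{HJ}\le e_\delta$. Adding (9), (10) and (11) yields $\operatorname{Gap}(U)\le Ce_\delta$.

We also have the trivial bound $\operatorname{Gap}(U)\le L\sqrt d+\mathcal K(U)\le C\Lambda^2$. Use it when $\mathcal R>\underline\rho$, and optimize over $\delta$ otherwise. In both cases,

$$\operatorname{Gap}(U)\le C\Lambda^2\,(\mathcal R/\underline\rho)^{1/(d+1)}.\tag{12}$$

The first claim follows from $\underline\rho\ge ce^{-d\Lambda}$, because $\Lambda^2e^{d\Lambda/(d+1)}\le Ce^\Lambda$.

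For the second claim, replace $\Lambda$ by $\sqrt d\,\Lambda$, so that it also bounds $[U]_2$. If $\mathcal R_{HJ}<c_1\Lambda^{-N}$, use Lemma 5.2 in (12). Otherwise use the trivial bound. Either way,

$$\operatorname{Gap}(U)\le C\Lambda^2(\Lambda^N\mathcal R)^{1/(d+1)}.$$

Finally, $2+N/(d+1)\le3+3/\alpha\le6/\alpha$. ∎

## 6 Lipschitz velocity fields are the threshold

For a probability measure $\nu$ and $\eta>0$, consider the best indicator value among flows that generate $\nu$ to accuracy $\eta$:

$$\mathcal E_s(\Lambda)=\inf\big\{\mathcal R(U):[U]_s\le\Lambda,\ \mathcal W_1(\rho_1,\nu)\le\eta\big\}.$$

One may take $\nu$ to be the data distribution, the optimal generated distribution, or a single point far from the data.

**Theorem 6.1 (The order of the best indicator value does not depend on the output).** *Let $\pi$ have finite support. For every $\nu$, every $\eta>0$, every $\alpha\in(0,1)$ and all sufficiently large $\Lambda$,*

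$$\begin{gathered}\mathcal E_{1+\alpha}(\Lambda)=0,\\ e^{-(d+1)\Lambda}\le\mathcal E_2(\Lambda)\le e^{-c_0\Lambda},\\ \Lambda^{-(3d+5)/\alpha}\le\mathcal E_{2+\alpha}(\Lambda)\le\Lambda^{-1/(2\alpha)},\end{gathered}$$

*where $c_0>0$ is an absolute constant.*

*Proof.* For the upper bounds, apply Theorem 4.1 with $\gamma=\rho_0\otimes\nu$. In the first case let $n\to\infty$. In the second take $n=\lfloor\Lambda/C_0\rfloor$ and $c_0=1/(2C_0)$. In the third take $n=\lfloor\frac2{3\alpha}\log_2\Lambda\rfloor$.

For the lower bounds, let $[U]_2\le\Lambda$. The function $U(\cdot,1)$ has a critical point on the torus, and $|\nabla U(\cdot,1)|\le L/2$ within distance $L/(2\Lambda)$ of it. By (3), $|\nabla\phi_{\rho_1}|=L$ almost everywhere. Hence

$$\mathcal R_T\ge c\Lambda^{-d}\underline\rho.$$

Lemma 5.2 then gives $\mathcal R\ge c\Lambda^{-d}e^{-d\Lambda}$, which is at least $e^{-(d+1)\Lambda}$ for large $\Lambda$.

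If instead $[U]_{2+\alpha}\le\Lambda$, apply the same argument and the second part of Lemma 5.2 with $\sqrt d\,\Lambda$ in place of $\Lambda$. Either $\mathcal R_{HJ}\ge c\Lambda^{-N}$, or $\mathcal R_T\ge c\Lambda^{-2d}$. Since $2d\le N\le(3d+4)/\alpha$, the last lower bound follows. ∎

The argument also shows that $\mathcal R_T>0$ for every potential when $\mathcal M$ is Lebesgue-null. The MFG then has no smooth solution. The exponential loss in Theorem 5.1 is not caused by this singularity, as the second case below shows.

**Corollary 6.2 (The exponential constant is necessary).** *Suppose that $\pi$ has finite support, or that $\pi=\rho_0$. Let $\beta>0$, and let $\Psi$ be a function such that*

$$\operatorname{Gap}(U)\le\Psi(\Lambda)\,\mathcal R(U)^\beta\qquad\text{whenever }\Lambda\ge1\text{ and }[U]_2\le\Lambda.$$

*Then $\Psi(\Lambda)\ge e^{c\beta\Lambda}$ for all large $\Lambda$, with an absolute constant $c>0$.*

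*Proof.* It suffices to find potentials with $[U_n]_2\le2C_0n$ and $\mathcal R(U_n)\le C2^{-n}$ whose gaps are bounded away from zero. We then take $n=\lfloor\Lambda/(2C_0)\rfloor$.

For finite support, use Theorem 4.1 with $\mathcal K_0$ large. This works because $D$ is bounded below.

For $\pi=\rho_0$, take the cascade of Lemma 4.2 with $k_0=1$, follow it by its time reversal, and rescale the time interval to $[0,1]$. Then $\mathcal R_{HJ}\le C2^{-n}$ and $X_1=X_0$. Thus $\rho_1=\pi$, and the discriminator is the constant that maximizes $y-f^\star(y)$. Since $U_n(\cdot,1)$ is constant too, $\mathcal R_T=0$. Comparing with $\nu=\rho_0$ in the definition of the gap,

$$\operatorname{Gap}(U_n)\ge\mathcal K(U_n)\ge\tfrac12\,\mathbb E\operatorname{dist}(X_0,X_{1/2})^2\longrightarrow\frac12\sum_j\int_{Q_j}|x-z_j|^2\,d\rho_0>0.\qquad∎$$

When $\pi=\rho_0$ is smooth, the stationary flow is a smooth solution of the MFG, so the uniqueness theorem of [1] applies. Even in this case, that theorem cannot be upgraded to a Hölder bound on the gap in terms of the indicators with a constant subexponential in $[U]_2$.

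## 7 Discussion and conclusion

We have determined, on the torus in dimension $d\ge2$, how far the optimality conditions of $\mathcal W_1\oplus\mathcal W_2$ generative flows support a stopping rule. Given only a Lipschitz bound $\Lambda$ on the velocity, an exponentially small tolerance is sufficient for a small optimality gap, and in the cases of Corollary 6.2 it is necessary. On a finite dataset, flows that approximate any prescribed distribution reach indicator values of this exponential order.

The proofs point to two remedies. A Hölder bound on the Hessian of the potential makes the required tolerance polynomial, by Theorem 5.1. Alternatively, both residuals can be averaged over uniformly distributed points in addition to the trajectories. The proof of (12) then applies without the factor $1/\underline\rho$, and the constant is again polynomial.

Our results have several limits. The flows are built by hand, and we do not claim that gradient training finds them. The two exponents for $\mathcal E_2$ differ by a factor of order $d$, and the exact exponent may depend on $\nu$. For targets with infinite null support, we make the terminal indicator smaller than any fixed tolerance but obtain no rate for it. Finally, the steering of plates requires $d\ge2$, and we leave the one-dimensional problem open.
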